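# Learning Non-Linear Dynamical Systems with Hidden State in Polynomial Time from One Output and Logarithmically Many Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $X_{t+1}=\phi(AX_t+Bu_t)+\eta_t$, $Y_t=\langle c,X_t\rangle+v_t$, whose state $X_t\in\mathbb R^d$ is never observed. The learner sees one trajectory of Gaussian inputs $u_t\in\mathbb R^m$ and scalar outputs $Y_t$. For links such as ReLU, known efficient identification algorithms need the full state. We prove three results.

a) The parameters $A,B,c$ can be recovered in polynomial time, in one pass, with only $m=O(\log d)$ inputs. We require that the rows of $B$ point in separated directions, that no output weight is negligible, and that the recurrent signal at each unit is not much larger than its input. No rank, sparsity or mixing condition is placed on $A$. The links and the noise law may be unknown.

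b) If the input amplitude may vary, stability can replace the last requirement. The squared error then decays as $T^{-1+\alpha}$ for any $\alpha>0$.

c) In setting a), $\Omega(\log d)$ inputs are necessary.

With a linear link the same task needs exponentially many samples. Our proof constructs explicit polynomials of the input that act as a sensor and an actuator on each hidden unit.

## 1 Introduction

Recurrent neural networks, and many models in control and neuroscience, are non-linear dynamical systems (NLDS) of the form

$$X_{t+1}=\phi(AX_t+Bu_t)+\eta_t,\qquad Y_t=\langle c,X_t\rangle+v_t. \tag{1}$$

Here $X_t\in\mathbb R^d$ is the state, $u_t\in\mathbb R^m$ the input and $Y_t\in\mathbb R$ the output. The terms $\eta_t,v_t$ are noise, and the link $\phi$ acts on each coordinate, or *unit*, separately.

System identification is well understood when the state is observed. Jain, Kowshik, Nagaraj and Netrapalli [1] treat the case without inputs. For expansive links they estimate $A$ with squared error $\tilde O(d^2/T)$ and no mixing-time factor. For ReLU they prove an exponential lower bound. Their algorithms start from the pairs $(X_t,X_{t+1})$, which turn each row of $A$ into a generalized linear regression. In most applications the state is hidden, and neither side of that regression is available.

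One might expect the hidden-state problem to be at least as hard as its linear version. The intuition offered in [1] is that a link can only lose information. We show that the opposite holds once the state is hidden.

A stable linear system reveals its state through the vectors $c^\top A^j$, which decay exponentially. A non-linear unit instead multiplies its hidden signal with the current input. Each unit therefore transmits that signal on its own carrier, and $m$ inputs support $2^{\Omega(m)}$ distinguishable carriers. We construct polynomials $U_i,V_i$ that demodulate them, so that

$$\mathbb E[Y_{t+1}U_i(u_t)]\approx c_i,\qquad \mathbb E[Y_{t+2}V_i(u_{t+1})U_l(u_t)]\approx c_iA_{il}. \tag{2}$$

These relations also hold conditionally on the past. As in [1], martingale arguments can then replace mixing.

**Our Contributions.**

1. We give a one-pass algorithm that recovers $(A,B,c)$ from white-noise inputs (Theorems 1 and 2). For random $B$ it is polynomial for every $m\ge24\log d$. To our knowledge it is the first polynomial-time identification algorithm for recurrent networks with hidden state and ReLU-type links.
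2. With pulsed inputs, we learn stable systems at a rate arbitrarily close to $1/T$ (Theorem 3).
3. We show that $o(\log d)$ white-noise inputs do not suffice for any $B$ (Theorem 4).

**Related Works.** Finite-sample guarantees with an observed state appear in [1–5]. Hidden-state results are known for linear systems [6, 7] and bilinear systems (see [8]). Improper methods [9, 10] predict outputs without recovering the network. Albertini and Sontag [11] proved that input–output behaviour generically determines a recurrent network, but gave no efficient algorithm.

The closest work is by Sedghi and Anandkumar [12], who train recurrent networks from cross-moment tensors. Their guarantee is for polynomial links and full-rank weight matrices.

Several of our tools are borrowed. Correlating outputs with Hermite polynomials of a white-noise input goes back to Wiener and to Lee and Schetzen [13]. Our recovery of $B$ adapts tensor methods for feedforward networks [14, 15] and uses Jennrich's algorithm (see [16]). The use of several Hermite orders to avoid vanishing coefficients also appears in [15]. What is new is the pair of filters in (2), and the recovery of $A$ that they make possible.

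| Work | Observed | Inputs | Link |
|---|---|---|---|
| [1, 2] | full state | none | known, expansive |
| [4] | full state | Gaussian | known, expansive |
| [12] | outputs | at least $d$ | known, polynomial |
| Theorem 1 | one scalar output | $O(\log d)$ | unknown, rectifying or saturating |

*Table 1: Polynomial-time identification of NLDS. The assumptions of these works differ in other respects as well.*

## 2 Problem Statement

In (1), unit $i$ may have its own unknown link $\phi_i$, which includes any bias. The inputs $u_t\sim\mathcal N(0,I_m)$ are i.i.d. The initial state and the sequences $(\eta_t),(v_t)$ are jointly independent of the inputs. The noise need not be centred, stationary or independent over time. We observe $(u_t,Y_t)_{t\le T}$.

Let $a_i,b_i$ be the rows of $A,B$. We call $S_t=AX_t$ the *recurrent drive*. We write $\gamma$ for the density of $\xi\sim\mathcal N(0,1)$. The letter $C$ denotes absolute constants, and $C_\tau$ constants that depend only on $\tau$.

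### 2.1 Assumptions

The learner knows $d$, an integer $k\ge1$, and reals $\kappa\ge2$ and $\tau>0$.

**Assumption 1 (Localized non-linearity).** For known $r\in\{1,2\}$ and $\omega\in[1/\kappa,\kappa]$, the distributional derivative $\phi_i^{(r)}$ equals $\omega\nu_i$. Here $\nu_i$ is a signed measure of total mass one with $\int e^{y^2/\tau^2}|\nu_i|(dy)\le2^k$.

The case $r=2$ includes ReLU, leaky ReLU and GELU. The case $r=1$ includes hard tanh, erf and the threshold function.

**Assumption 2 (Separated inputs).** The $b_i$ are unit vectors, and $G_k:=(\langle b_i,b_l\rangle^k)_{i,l}\succeq I/\kappa$.

**Assumption 3 (Polynomial bounds).** We have $\min_i|c_i|\ge1/\kappa$ and $\|A\|,\|c\|\le\kappa$. For $t\le T$, both $\mathbb E\|X_t\|^4$ and $\mathbb Ev_t^4$ are at most $\kappa^4$.

The unit norm of $b_i$ and the common mass $\omega$ only fix the input and output scale of each unit. Dividing the state by $\omega$ changes neither $S_t$ nor $Y_t$, so we take $\omega=1$ in the algorithm and its analysis.

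Our guarantee holds on the event that the drive is moderate on average:

$$\mathcal D=\Big\{\max_i\frac1{T+1}\sum_{t=0}^Te^{S_{t,i}^2/\tau^2}\le2^k\Big\}.$$

Some such condition is needed, because a large negative drive silences a ReLU unit. This is the mechanism of the lower bound in [1].

The data cannot determine the order of the units. They are also unchanged if, for a diagonal sign matrix $J$, we replace

$$(A,B,c)\ \text{ by }\ (JAJ^r,JB,J^rc),\qquad \phi_i(x)\ \text{ by }\ J_{ii}^r\phi_i(J_{ii}x), \tag{3}$$

and $(X_t,\eta_t)$ by $(J^rX_t,J^r\eta_t)$. This preserves the assumptions and $\mathcal D$.

**Definition 1.** An estimate is *$\epsilon$-accurate* if, after a permutation of the units and a sign change (3), all of $|\hat A_{il}-A_{il}|$, $\|\hat b_i-b_i\|$ and $|\hat c_i-c_i|$ are at most $\epsilon$.

## 3 Learning with White-Noise Inputs

Let $h_j$ be the orthonormal Hermite polynomials and let $\mathsf R=x-\frac d{dx}$. Let $\mathrm{Sym}^j$ be the space of symmetric $j$-tensors over $\mathbb R^m$, and put

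$$H_j(u)=\frac{(-1)^j}{\sqrt{j!}}\,e^{\|u\|^2/2}\,\nabla^je^{-\|u\|^2/2}\in\mathrm{Sym}^j.$$

Let $B_j$ be the matrix with columns $b_i^{\otimes j}$. Let $D_i$ be the $i$-th row of the pseudoinverse $B_k^+$, so that $\langle D_i,b_l^{\otimes k}\rangle=1\{i=l\}$.

For $q\in\{0,1\}$ and an accuracy $\beta\in(0,1)$, set $\lambda=1/(8\tau^2)$ and define

$$K=K(\beta)=\Big\lceil\frac{\log(2^k/\beta)+2k(1+\lambda+1/\lambda)}{\log(1+\lambda)}\Big\rceil,\qquad p(x)=\sqrt{2\pi}\,\frac{x^{2k+q}}{(2k+q)!}\sum_{a=0}^{K-1}\frac{x^{2a}}{2^aa!}.$$

Expand $w:=(-1)^q\mathsf R^{2k+r}p=\sum_j\theta_jh_j$. The *filter* of unit $i$ is

$$W_i^{q,\beta}(u)=\sum_j\theta_j\big\langle H_j(u),\,D_i\otimes b_i^{\otimes(j-k)}\big\rangle. \tag{4}$$

The polynomials in (2) are $U_i=W_i^{0,\beta_0}$ and $V_i=W_i^{1,\beta_1}$, with $\beta_0,\beta_1$ fixed in Appendix C.1.

> **Algorithm 1: Demodulation** (horizon $T=2n+1$)
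>
> 1. For $2k<j\le j_{\max}:=4k+2K(2^{-k-2})+1$, compute $\hat M_j=\frac1n\sum_{t<n}Y_{t+1}H_j(u_t)$.
> 2. Flatten each $\hat M_j$ to a matrix with columns in $\mathrm{Sym}^{k+1}$, and concatenate these matrices. Let $\hat O$ hold the top $d$ left singular vectors.
> 3. Draw $x,y\sim\mathcal N(0,I_m)$. Let $\hat O[x]$ denote $\hat O$ with each column contracted against $x$. Compute the eigenvectors $z_i$ of $\hat O[x]^+\hat O[y]$. Let $\hat b_i$ be the top left singular vector of $\hat Oz_i$, viewed as a matrix with $m$ rows.
> 4. Form $\hat U_i,\hat V_i$ from (4), with $\hat B$ in place of $B$.
> 5. Averaging over $n\le t<2n$, compute
> $$\hat c_i=\operatorname{avg}Y_{t+1}\hat U_i(u_t),\qquad \hat P_{il}=\operatorname{avg}Y_{t+2}\hat V_i(u_{t+1})\hat U_l(u_t).$$
> 6. Return $\hat B$, $\hat c$ and $\hat A_{il}=\hat P_{il}/\hat c_i$.

**Theorem 1 (Learning with a Hidden State).** *Suppose Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1)$. Put*

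$$N=2^k\binom{m+k}k,\qquad \alpha_\tau=\frac C{\log(1+1/(8\tau^2))}.$$

*If*

$$T\ge(N\kappa/\delta)^{C_\tau}\,\epsilon^{-2(1+\alpha_\tau)^2},$$

*then Algorithm 1 is $\epsilon$-accurate with probability at least $\mathbb P(\mathcal D)-\delta$. It makes one pass and uses $\mathrm{poly}(T)$ arithmetic operations.*

For odd saturating links, the signs in (3) are a true symmetry of the network. For rectifiers they can be resolved.

**Theorem 2 (Signs).** *In Theorem 1, suppose also that $r=2$, the links are non-decreasing, and $\sigma_{\min}(A)\ge1/\kappa$. One further empirical average then gives the same guarantee up to a permutation alone.*

The next proposition gives cases in which $N$ is polynomial and $\mathcal D$ is likely.

**Proposition 1.**

*(a) If $|\langle b_i,b_l\rangle|\le\mu<1$ for $i\ne l$, then Assumption 2 holds for all $k\ge\log(2d)/\log(1/\mu)$. If the $b_i$ are independent and uniform on the sphere and $m\ge24\log d$, then with probability $1-1/d$ it holds for some $k\ge2$ with $N\le(2dm)^9$.*

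*(b) Suppose the links are 1-Lipschitz with $\phi_i(0)=0$, that $X_0=0$, and that $\max_i\|a_i\|_1\le\rho<1$. Suppose the $\eta_t$ are independent, with coordinates of sub-Gaussian norm at most $\sigma_\eta$. Then for $\tau=3(2+\sigma_\eta)/(1-\rho)$ and $k\ge2$,*

$$\mathbb P(\mathcal D)\ge1-\frac{Cd}{(1-\rho)T}.$$

*(c) If $|X_{t,i}|\le L$ and $\|a_i\|_1\le L$ for all $t,i$, then $\mathcal D$ always holds for $k\ge2L^4/\tau^2$.*

*(d) Let $A$ have i.i.d. $\mathcal N(0,\frac1{9d})$ entries, independent of everything else. Suppose the links are 1-Lipschitz, $X_0=0$, and $|\phi_i|,|\eta_{t,i}|\le1$. Then for $\tau=8$,*

$$\mathbb P\big(\mathcal D\cap\{\|A\|\le\tfrac34\}\big)\ge1-e^{-d/32}-2d\,2^{-k}.$$

**Corollary 1.** *Let $\phi$ be ReLU, and let $B$ have independent uniform unit rows with $24\log d\le m\le d$. Let $\max_i\|a_i\|_1\le\rho<1$ and $1/d\le|c_i|\le1$. Let $X_0=0$, and let the noise be i.i.d. standard Gaussian. Then $(d/(\epsilon\delta))^{C_\rho}$ samples and operations give an $\epsilon$-accurate estimate with probability $1-2\delta-1/d$.*

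This follows from Theorem 1 and Proposition 1(a,b), with $\kappa=C_\rho d$.

Part (c) needs no contraction. For hard-tanh or threshold networks with bounded noise, it allows any fixed $\tau>0$. The exponent of $1/\epsilon$ is then arbitrarily close to 2.

## 4 Near-Optimal Rates with Pulsed Inputs

The condition $\|A\|\le\rho<1$, used for streaming in [1], permits drives of order $\sqrt d$. Large drives can be overcome by varying the input amplitude.

Repeat the following cycle. Apply $u_t=\sigma_0g_t$ and then $u_{t+1}=\sigma_1g_{t+1}$, with fresh standard Gaussians $g_t,g_{t+1}$. Then apply zero input for $t_{\rm rest}$ steps.

Run Algorithm 1 on the $g_t$, with three changes:

- each sum runs over the starting times of $n$ cycles;
- the filters are built with a small constant $\tau_0$ in place of $\tau$;
- they are rescaled to $\sigma_0^{1-r}U_i$ and $\sigma_1^{2-r}V_i$.

**Theorem 3 (Stable Systems).** *Suppose the links are 1-Lipschitz, $\|A\|\le\rho<1$ and $X_0=0$. Suppose each $\phi_i(0)+\eta_{t,i}$ has sub-Gaussian norm at most $\kappa$. Assume Assumptions 1–3 without the bound on $X_t$, and with the tail condition replaced by $\int e^{|y|/\tau}|\nu_i|(dy)\le2^k$ for some $\tau\ge1$. For any $\alpha\in(0,1)$, if*

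$$T\ge\Big(\frac{N\kappa\tau}{(1-\rho)\delta}\Big)^{C_\alpha}\epsilon^{-2-\alpha},$$

*then the pulsed algorithm is $\epsilon$-accurate with probability $1-2\delta$. The amplitudes are polynomial in $d,\kappa,\tau,1/(1-\rho)$ and $\log T$.*

The exponential tail condition also admits tanh, the logistic function and softplus. The theorem covers the two ReLU matrices that, by [1], are exponentially hard to distinguish from the full state when there are no inputs.

## 5 Lower Bounds

**Theorem 4 (Logarithmically Many Inputs Are Necessary).** *Let $\phi$ be the Gaussian distribution function. Let $c=(1,\dots,1)$, $X_0=0$ and $\eta_t=0$, and let the $v_t$ be i.i.d. $\mathcal N(0,1)$. Let $B$ be any matrix with unit rows, and suppose $\binom{m+\ell}\ell<d-1$.*

*Consider an estimator that knows $B,c,\phi$ and uses white-noise inputs. If it is $\frac1{3d}$-accurate with probability $3/4$ for every $A$ with $\max_i\|a_i\|_1\le1$, then $T\ge2^\ell$. In particular, $T$ is superpolynomial in $d$ when $m=o(\log d)$.*

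These systems satisfy Assumptions 1 and 3, and $\mathcal D$ always holds, with $\tau=2$.

For comparison we record what happens with a linear link. This phenomenon is known (see [7, 17]). It concerns the parameters and does not prevent prediction.

**Proposition 2.** *Let $\phi(x)=x$, with the noise and initial state of Theorem 4. Take any $m$, any $B$ with unit rows, any $c$, and any $A$ with $\|A\|\le1/2$. Then there is $A'$ with $\|A'\|\le3/4$ and $\operatorname{tr}A'=\operatorname{tr}A+1/4$ such that the two data laws satisfy $\mathsf{KL}\le5Td\|c\|^2(9/16)^d$.*

## 6 Proof Sketch

**Separating the units.** Given the past, the order-$j$ Hermite coefficient of $X_{t+1,l}$, as a function of $u_t$, is a multiple of $b_l^{\otimes j}$. Contracting with $D_i$ removes every unit but $i$. The cancellation is exact and holds at all orders $j\ge k$.

**Undoing the link.** What remains is an unknown non-linear function of $S_{t,i}$. As a function of the input, $\phi_i^{(r)}(S_{t,i}+\cdot)$ is a bump. Its mass is one, and its centre is $-S_{t,i}$ plus a constant, whatever its shape. We would like to measure this mass and centre.

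These are low-frequency quantities, while only high Hermite orders can be separated. We therefore write $x^q$ as the $2k$-th derivative of a monomial, and multiply the monomial by a flat-topped window *before* differentiating. The result has no low-order Hermite components, yet it is close to $x^q$ wherever the bump is likely to be. Its norm is only $C^{k+K}$, which is polynomial when $k+K$ is logarithmic.

**Sensor and actuator.** Correlating with $V_i$ reads the drive of unit $i$. Correlating with $U_l$ acts, on any linear function of the next state, like a unit impulse at unit $l$. The next drive is such a linear function, which gives (2).

**No mixing.** The tensors in Step 1 have random coefficients that need not converge. Their directions are fixed, and the filter with $q=0$ certifies that each unit has a non-negligible coefficient at some order. All sampling errors are martingale averages.

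## 7 Conclusion

A non-linear network can be identified in polynomial time through exponentially fewer channels than it has states. The polynomial exponents are large and we have not optimized them, so we make no claim of practicality. We recover the weights but not the shapes of unknown links.

Two questions remain open. Can white noise achieve the rate $1/T$ when the drive is unbounded? Can units with no direct connection to the input be recovered?

## A Analysis of the Filters

### A.1 Notation and standard facts

Let $\mathcal F_t$ be generated by $X_0$, the entire noise sequences, the algorithm's own randomness, and $u_0,\dots,u_{t-1}$. Then $X_t,Y_t$ are $\mathcal F_t$-measurable and $u_t$ is independent of $\mathcal F_t$.

We write $\mathrm{poly}$ for any quantity at most $(N\kappa/\delta)^{C_\tau}$. Note that $d,m,2^k\le N$. For random variables, and for functions of a standard Gaussian, $\|\cdot\|_2$ and $\|\cdot\|_4$ are $L^p$ norms. Assumption 3 gives $\|Y_t\|_4,\|S_{t,i}\|_4\le2\kappa^2$.

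We use the following standard facts [18]. In them, $b$ is a unit vector.

- **(H1)** In orthonormal bases of the spaces $\mathrm{Sym}^j$, the coordinates of $H_0,H_1,\dots$ are orthonormal in $L^2$. Hence $\|\sum_j\langle H_j,P_j\rangle\|_2^2\le\sum_j\|P_j\|^2$ for any tensors $P_j$.
- **(H2)** $\langle H_j(u),b^{\otimes j}\rangle=h_j(\langle b,u\rangle)$, and $\mathbb E[f(\langle b,u\rangle)H_j(u)]=\mathbb E[f(\xi)h_j(\xi)]\,b^{\otimes j}$.
- **(H3)** $\mathsf Rh_j=\sqrt{j+1}\,h_{j+1}$, $(\mathsf Rf)\gamma=-(f\gamma)'$, and $|h_j\gamma|\le1$.
- **(H4)** A polynomial $f$ of degree $j$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$.

We also use Wedin's bound [19]: for matrices of full column rank, $\|P^+-Q^+\|\le2\|P^+\|\|Q^+\|\|P-Q\|$.

Put $\psi_{i,j}(s)=\mathbb E[\phi_i(s+\xi)h_j(\xi)]$. For $j\ge1$, the tensor $H_j$ has mean zero, so (H2) gives

$$\mathbb E[X_{t+1,i}H_j(u_t)\mid\mathcal F_t]=\psi_{i,j}(S_{t,i})\,b_i^{\otimes j}. \tag{5}$$

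### A.2 The scalar filter

**Lemma 1.** *Let $F=(p\gamma)^{(2k)}$.*

1. *The coefficient $\theta_j$ vanishes unless $2k<j\le4k+2K+1$. Both $\|w\|_2$ and $\sup|F|$ are at most $C^{k+K}$.*
2. *For real $x$, $|F(x)-x^q|\le2^{-k}\beta\,e^{x^2/(4\tau^2)}$.*
3. *$\Psi_i^q(s):=\sum_j\theta_j\psi_{i,j}(s)=(-1)^q\int F(y-s)\,\nu_i(dy)$.*

*Proof.* Write $\ell=2k$.

*Part 1.* The range of orders follows from (H3). Also by (H3), $\mathsf R^i$ increases the norm of a degree-$j$ polynomial by at most $\sqrt{(j+i)!/j!}$. Moreover $\|x^j\|_2^2=(2j-1)!!\le2^jj!$. So, for $i\le\ell+2$, the $a$-th term of $\mathsf R^ip$ has norm at most

$$\sqrt{2\pi}\,\frac{2^{(\ell+1)/2}\sqrt{(2\ell+2a+3)!}}{\ell!\,a!}\le C^{\ell+a}.$$

The last step uses the multinomial bound $(2\ell+2a+3)!\le6\cdot5^{2\ell+2a+3}(\ell!\,a!)^2$. Summing over $a<K$ bounds $\|w\|_2$ and $\|\mathsf R^\ell p\|_2$. Since $F=(\mathsf R^\ell p)\gamma$ and $|h_j\gamma|\le1$, the bound on $F$ follows.

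*Part 2.* We have $p\gamma=\frac{x^{\ell+q}}{(\ell+q)!}\chi(x)$, where $\chi(z)=e^{-z^2/2}\sum_{a<K}(z^2/2)^a/a!$ is the classical flat-topped Gaussian window. For complex $z$,

$$1-\chi(z)=\int_0^{z^2/2}\frac{\zeta^{K-1}e^{-\zeta}}{(K-1)!}\,d\zeta.$$

On the segment of integration, $|\zeta|-\operatorname{Re}\zeta\le(\operatorname{Im}z)^2$. Therefore

$$|1-\chi(z)|\le e^{(\operatorname{Im}z)^2}\int_0^{|z|^2/2}\frac{v^{K-1}e^{-v}}{(K-1)!}\,dv\le e^{(\operatorname{Im}z)^2+\lambda|z|^2/2}(1+\lambda)^{-K}.$$

The second step inserts the factor $e^{\lambda(|z|^2/2-v)}\ge1$ and extends the integral to infinity.

Now $x^q-F(x)$ is the $\ell$-th derivative of $\frac{z^{\ell+q}}{(\ell+q)!}(1-\chi(z))$ at $x$. Cauchy's estimate on the circle $|z-x|=\sqrt\ell$ gives

$$|x^q-F(x)|\le\big(1+|x|/\sqrt\ell\big)^{\ell+1}e^{\ell+\lambda(x^2+\ell)}(1+\lambda)^{-K}.$$

The first factor is at most $e^{2\sqrt\ell|x|}\le e^{\lambda x^2+\ell/\lambda}$. The definitions of $K$ and $\lambda$ give the claim.

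*Part 3.* By (H3), $w\gamma=(-1)^{q+r}F^{(r)}$. Integrate $\int\phi_i(s+x)w(x)\gamma(x)\,dx$ by parts $r$ times. This is valid because $F$ is a Schwartz function and $\phi_i$ grows at most linearly. ∎

Let $\bar\nu_i=\int y\,\nu_i(dy)$, so that $|\bar\nu_i|\le\tau2^k$. Define the errors

$$R_i^0(s)=\Psi_i^0(s)-1,\qquad R_i^1(s)=\Psi_i^1(s)-(s-\bar\nu_i).$$

Since $(y-s)^2\le2y^2+2s^2$, Lemma 1 and Assumption 1 give $|R_i^q(s)|\le\beta e^{s^2/(2\tau^2)}$. As $T+1\le4n$, averages over any $n$ of the times $0,\dots,T$ satisfy

$$\big(\operatorname{avg}R_i^q(S_{t,i})^2\big)^{1/2}\le2^{k/2+1}\beta\qquad\text{on }\mathcal D. \tag{6}$$

The proof of Theorem 1 uses $\mathcal D$ and the tail condition on $\nu_i$ only through (6) and the bound on $\bar\nu_i$.

### A.3 The multivariate filter

By Lemma 1 and the definition of $K$, we can choose the constant in $\alpha_\tau$ so that

$$\sqrt\kappa\,3^{\deg(w)/2}\|w\|_2\le L(\beta):=\sqrt\kappa\,2^{C_\tau k}\beta^{-\alpha_\tau}.$$

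**Lemma 2.** *The filter $W=W_i^{q,\beta}$ has mean zero and $\|W\|_4\le L(\beta)$. With $\mathbf e_i$ the $i$-th basis vector,*

$$\mathbb E[X_{t+1}W(u_t)\mid\mathcal F_t]=\Psi_i^q(S_{t,i})\,\mathbf e_i. \tag{7}$$

*Suppose $\hat W$ is built from unit vectors with $\max_l\|\hat b_l-b_l\|\le\Delta\le1/(4k\sqrt{\kappa d})$. Then $\|\hat W-W\|_2\le4\sqrt{\kappa d}\,\Delta L(\beta)$.*

*Proof.* We have $\|D_i\|^2=(G_k^{-1})_{ii}\le\kappa$. The mean and norm claims follow from (H1) and (H4).

By (5), coordinate $l$ of the left side of (7) equals

$$\sum_j\theta_j\psi_{l,j}(S_{t,l})\,\langle D_i,b_l^{\otimes k}\rangle\,\langle b_i,b_l\rangle^{j-k}.$$

This is zero for $l\ne i$ and equals $\Psi_i^q(S_{t,i})$ for $l=i$.

Finally, $\|\hat B_k-B_k\|\le k\sqrt d\,\Delta$, so Wedin's bound gives $\|\hat D_i-D_i\|\le4\kappa k\sqrt d\,\Delta$. The order-$j$ tensor in (4) therefore moves by at most $4\kappa j\sqrt d\,\Delta$. Apply (H1) and $j\le3^{j/2}$. ∎

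The filter can be evaluated without forming high-order tensors, because

$$\sqrt{j!}\,\langle H_j(u),D\otimes b^{\otimes(j-k)}\rangle=(\langle b,u\rangle-\partial_b)^{j-k}\sqrt{k!}\,\langle H_k(u),D\rangle.$$

The right side is a computation with univariate polynomials on the line $u+\mathbb Rb$.

## B Recovering the Input Weights

**Lemma 3.** *Let $n\ge\mathrm{poly}$. There is $\Delta=\mathrm{poly}/\sqrt n$ with the following property. Let $\mathcal G\in\mathcal F_n$ be the event that, after relabelling, each $\hat b_i$ is within $\Delta$ of $b_i$ or $-b_i$. Then $\mathbb P(\mathcal D\setminus\mathcal G)\le\delta/2$.*

*Proof.* **Sampling error.** Put $\bar\psi_{i,j}=\frac1n\sum_{t<n}\psi_{i,j}(S_{t,i})$ and $M_j=\sum_ic_i\bar\psi_{i,j}b_i^{\otimes j}$. By (5), $\hat M_j-M_j$ is an average of martingale differences. By Hölder's inequality and (H4),

$$\mathbb E\sum_j\|\hat M_j-M_j\|^2\le\frac{4\kappa^4\,3^{j_{\max}}}n\binom{m+j_{\max}}m\le\frac{\mathrm{poly}}n.$$

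Here we used $j_{\max}\le C_\tau k$ and $\binom{m+ak}m\le\binom{m+k}m^a$ for integers $a\ge1$.

Let $\hat{\mathcal H}$ and $\mathcal H$ be the concatenated flattenings of the $\hat M_j$ and the $M_j$. With probability $1-\delta/4$, we have $\|\hat{\mathcal H}-\mathcal H\|\le\mathrm{poly}/\sqrt n$.

**Every unit is visible.** Apply (6) with $q=0$ and $\beta=2^{-k-2}$. On $\mathcal D$ it gives $\sum_j\theta_j\bar\psi_{i,j}\ge1/2$. By Cauchy–Schwarz and Lemma 1, $\sum_j\bar\psi_{i,j}^2\ge2^{-C_\tau k}$ for every $i$.

For $j\ge k$, the Schur product theorem gives $B_j^\top B_j=G_k\circ G_{j-k}\succeq I/\kappa$. We can write $\mathcal H=B_{k+1}Q$, where $Q$ concatenates the blocks $\operatorname{diag}(c_i\bar\psi_{i,j})B_{j-k-1}^\top$. Since $j-k-1\ge k$,

$$QQ^\top\succeq\kappa^{-1}\operatorname{diag}\Big(c_i^2\sum_j\bar\psi_{i,j}^2\Big).$$

Thus $\mathcal H$ has rank $d$, and $\sigma_d(\mathcal H)\ge1/\mathrm{poly}$.

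Let $\Pi$ and $\hat\Pi$ project onto the ranges of $B_{k+1}$ and $\hat O$. Since $\|(I-\hat\Pi)\mathcal H\|\le2\|\hat{\mathcal H}-\mathcal H\|$, we get $\|\hat\Pi-\Pi\|\le\mathrm{poly}/\sqrt n$.

**Diagonalization.** Write $O:=\Pi\hat O=B_{k+1}\Gamma$. Then $\|O-\hat O\|\le\mathrm{poly}/\sqrt n\le1/2$. It follows that $\|\Gamma\|\le\sqrt\kappa$ and $\|\Gamma^{-1}\|\le2\sqrt d$. Since $O[x]=B_k\operatorname{diag}(Bx)\Gamma$,

$$O[x]^+O[y]=\Gamma^{-1}\operatorname{diag}(\mu_i)\Gamma,\qquad \mu_i=\frac{\langle b_i,y\rangle}{\langle b_i,x\rangle}.$$

Assumption 2 implies $|\langle b_i,b_l\rangle|^k\le1-1/\kappa$ for $i\ne l$. So $b_i$ is at distance at least $(k\kappa)^{-1/2}$ from the line through $b_l$. Given $x$, the difference $\mu_i-\mu_l$ is therefore Gaussian with standard deviation at least $(k\kappa)^{-1/2}/\|x\|$.

Let $g=\min_{i\ne l}|\mu_i-\mu_l|$. By Gaussian anti-concentration and a union bound, with probability $1-\delta/4$ all of $\|x\|$, $\|y\|$, $1/|\langle b_i,x\rangle|$ and $1/g$ are at most $\mathrm{poly}$. Wedin's bound then yields

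$$\Gamma\,\hat O[x]^+\hat O[y]\,\Gamma^{-1}=\operatorname{diag}(\mu_i)+E,\qquad\|E\|\le\mathrm{poly}/\sqrt n\le g/4.$$

Every eigenvalue of this matrix lies within $\|E\|$ of some $\mu_i$. By continuity in $E$, each of these disjoint discs contains exactly one eigenvalue, which must be real.

Let $z$ be the unit eigenvector for the disc around $\mu_i$. The eigenvalue equation shows that its component orthogonal to $\mathbf e_i$ has norm at most $2\|E\|/g$. Hence $\hat O\Gamma^{-1}z$ is within $\mathrm{poly}/\sqrt n$ of $\pm b_i^{\otimes(k+1)}$. Its top left singular vector is within $\mathrm{poly}/\sqrt n$ of $\pm b_i$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

On $\mathcal G$, relabel the estimates and apply (3) to the true system so that $\|\hat b_i-b_i\|\le\Delta$. The signs are $\mathcal F_n$-measurable, so the conditional identities and moment bounds above remain valid for $t\ge n$. Put $L_q=L(\beta_q)$. All averages below are over $n\le t<2n$.

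**Estimated filters.** Let $\tilde c_i,\tilde P_{il}$ be the averages of Step 5 formed with the true filters. The inputs $u_t,u_{t+1}$ are independent of each other and of $\mathcal F_n$. Lemma 2 and Cauchy–Schwarz therefore give

$$\mathbb E\big[1_{\mathcal G}\big(|\hat c_i-\tilde c_i|+|\hat P_{il}-\tilde P_{il}|\big)\big]\le\mathrm{poly}\cdot L_0L_1/\sqrt n.$$

**True filters.** Three applications of (7) give

$$\begin{aligned}
\tilde c_i&=c_i+c_i\operatorname{avg}R_i^0(S_{t,i})+Z_1,\\
\tilde P_{il}&=c_i\operatorname{avg}\big[\big(S_{t+1,i}-\bar\nu_i+R_i^1(S_{t+1,i})\big)U_l(u_t)\big]+Z_2,\\
\operatorname{avg}\big[(S_{t+1,i}-\bar\nu_i)U_l(u_t)\big]&=A_{il}+A_{il}\operatorname{avg}R_l^0(S_{t,l})+Z_3.
\end{aligned}$$

The second line conditions on $\mathcal F_{t+1}$, and the others on $\mathcal F_t$. The third uses $S_{t+1,i}=\langle a_i,X_{t+1}\rangle$.

Each $Z$ is an average of $n$ martingale differences. By Hölder's inequality and Lemma 2, each difference has $L^2$ norm at most $\mathrm{poly}\cdot L_0L_1$. For example,

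$$\|Y_{t+2}V_i(u_{t+1})U_l(u_t)\|_2\le\|Y_{t+2}\|_4\|V_i\|_4\|U_l\|_4.$$

On $\mathcal D$, (6) bounds the $R^0$ terms by $\mathrm{poly}\cdot\beta_0$. With Cauchy–Schwarz, it bounds the $R^1$ term by $\mathrm{poly}\cdot\beta_1(\operatorname{avg}U_l(u_t)^2)^{1/2}$. Altogether, for some $\Lambda=\mathrm{poly}$ that does not depend on $\beta_0,\beta_1,n$,

$$\mathbb E\big[1_{\mathcal D\cap\mathcal G}\big(|\hat c_i-c_i|+|\hat P_{il}-c_iA_{il}|\big)\big]\le\Lambda\Big(\beta_0+\beta_1L_0+\frac{L_0L_1}{\sqrt n}\Big). \tag{8}$$

**Parameters.** Set

$$\beta_0=\frac{\epsilon\delta}{24\kappa^2d^2\Lambda},\qquad \beta_1=\frac{\beta_0}{L_0}.$$

Then $L_0L_1/\beta_0=L_1/\beta_1\le\mathrm{poly}\cdot\epsilon^{-(1+\alpha_\tau)^2}$. The hypothesis on $T$ thus ensures $L_0L_1/\sqrt n\le\beta_0$. It also ensures $\Delta\le\min(\epsilon,1/(4k\sqrt{\kappa d}))$.

Apply Markov's inequality to (8) and take a union bound over the $d^2$ pairs. On $\mathcal D\cap\mathcal G$, outside an event of probability $\delta/2$,

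$$|\hat c_i-c_i|+|\hat P_{il}-c_iA_{il}|\le\epsilon/(4\kappa^2)\qquad\text{for all }i,l.$$

Then $|\hat c_i|\ge1/(2\kappa)$, and

$$|\hat A_{il}-A_{il}|\le2\kappa\big(|\hat P_{il}-c_iA_{il}|+\kappa|\hat c_i-c_i|\big)\le\epsilon.$$

Lemma 3 completes the probability bound. All matrices in the algorithm have size $\mathrm{poly}$, and the filters are evaluated as in A.3. ∎

### C.2 Proof of Theorem 2

For the original system, put $\pi_l=\operatorname{avg}\psi_{l,1}(S_{t,l})$, where $\psi_{l,1}(s)=\mathbb E\phi_l'(s+\xi)$. We first show that $1/\mathrm{poly}\le\pi_l\le\mathrm{poly}$ on $\mathcal D$.

Monotonicity gives $\phi_l'\ge0$, and hence $\phi_l'(x)\ge\nu_l((-\infty,x])\ge1/2$ for $x\ge x_0:=\tau\sqrt{k+1}$. So $\psi_{l,1}(s)\ge e^{-2x_0^2-2s^2}/C$. On $\mathcal D$, Jensen's inequality gives $\operatorname{avg}e^{-2S_{t,l}^2}\ge(4\cdot2^k)^{-2\tau^2}$. This proves the lower bound.

For the upper bound, (5) gives $\mathbb E|\psi_{l,1}(S_{t,l})|\le\kappa$. The function $\psi_{l,1}$ varies by at most $|\nu_l|(\mathbb R)\le2^k$, so it is bounded by $\kappa+2^k$.

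Now compute the $d\times m$ matrix $\hat Q$ with rows

$$\hat c_i^{-1}\operatorname{avg}Y_{t+2}\hat V_i(u_{t+1})\,u_t^\top.$$

Let $(A',B')=(JA,JB)$ be the re-signed weights of C.1. Repeat that proof with a coordinate of $u_t$ in place of $U_l(u_t)$, using (5) with $j=1$ in the third identity. It shows that $\hat Q$ approximates $A'\operatorname{diag}(J_{ll}\pi_l)B'$ entrywise, with a bound of the form (8).

Run the algorithm at accuracy $\epsilon/\mathrm{poly}$ and confidence $\delta/\mathrm{poly}$, which only changes $C_\tau$. Since $\sigma_{\min}(A')\ge1/\kappa$, the inner product of $\hat b_l$ with row $l$ of $\hat A^{-1}\hat Q$ is then within $\pi_l/2$ of $J_{ll}\pi_l$. Its sign is $J_{ll}$, so we can undo (3). ∎

### C.3 Proof of Theorem 3

Choose $\tau_0\le1$ such that $2(1+\alpha_{\tau_0})^2\le2+\alpha/2$. Set

$$M=C_\alpha\kappa\tau\sqrt d\log T,\qquad x_0=\frac{2M}{1-\rho},\qquad\sigma_0=Mx_0,\qquad\sigma_1=3M^2\sigma_0,$$

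and $t_{\rm rest}=\lceil\log(18M^4)/(1-\rho)\rceil$.

**The drive is small relative to the pulse.** In this step we use the state before its division by $\omega$. With probability $1-\delta$, all of $\|Bg_t\|$ and $\|\phi(0)+\eta_t\|$ are at most $M$. On that event,

$$\|X_{t+1}\|\le\rho\|X_t\|+\|Bu_t\|+M.$$

Suppose $\|X_t\|\le x_0$ at the start of a cycle. Then $\|X_{t+1}\|\le3M\sigma_0$ and $\|X_{t+2}\|\le9M^4x_0$. The rest period returns the norm to at most $x_0$. By induction, at every pulse of amplitude $\sigma$ we have $|S_{t,i}|/\sigma\le1/M\le\tau_0$.

The corresponding recursion in $L^4$ bounds $\mathbb E\|X_t\|^4$ unconditionally, by a polynomial in $M$ and $1/(1-\rho)$.

**Rescaling.** Put $\phi_i^\sigma(x)=\sigma^{1-r}\phi_i(\sigma x)$. Its $r$-th derivative $\nu_i^\sigma$ is the image of $\nu_i$ under $y\mapsto y/\sigma$. Moreover,

$$\phi_i(s+\sigma\langle b_i,g\rangle)=\sigma^{r-1}\phi_i^\sigma(s/\sigma+\langle b_i,g\rangle).$$

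So (5) and (7) hold with input $g_t$, link $\phi_i^\sigma$, drive $S_t/\sigma$, and an extra factor $\sigma^{r-1}$.

**Filter error.** Fix $|s|\le\tau_0$, and split $\int|F(y-s)-(y-s)^q|\,|\nu_i^\sigma|(dy)$ at $|y|=\tau_0$. By Lemma 1(2), the inner part is at most $e\beta$. By Lemma 1(1) and the exponential tail, the outer part is at most $C^{k+K}e^{-\sigma\tau_0/(2\tau)}$.

The accuracies we use satisfy $\beta\ge1/T$, so $k+K=O_\alpha(\log T)$. Since $\sigma\ge M$, the outer part is at most $\beta/10$. As $e+1/10\le2^{3/2}$, the bound (6) holds at pulse times for the rescaled links.

**Conclusion.** Lemma 3 and C.1 now apply to $2n$ cycles. The rescaled filters $\sigma_0^{1-r}U_i$ and $\sigma_1^{2-r}V_i$ have the same targets as before, namely $1$ and $S_{t,i}-\bar\nu_i$. The errors gain only factors polynomial in $M$ and $1/(1-\rho)$. It therefore suffices that

$$T\ge\Big(\frac{N\kappa\tau\log T}{(1-\rho)\delta}\Big)^{C'_\alpha}\epsilon^{-2-\alpha/2}.$$

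The hypothesis on $T$ implies this when $C_\alpha$ is large enough. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 4.** Polynomials of degree at most $\ell$ on $\mathbb R^m$ form a space of dimension less than $d-1$. So there is $z\in\mathbb R^d$ with $z_1=0$, $\|z\|_1=1$, and $\sum_lz_lb_l^{\otimes j}=0$ for all $0\le j\le\ell$.

Compare $A=0$ with $A=\mathbf e_1z^\top$. In the second system the only non-zero drive is $S_{t+1,1}=\sum_lz_l\phi(\langle b_l,u_t\rangle)$. By (H2), its Hermite components of order at most $\ell$ vanish.

We have $\mathbb E\phi(s+\xi)=\phi(s/\sqrt2)$. For $j\ge1$, the $j$-th Hermite coefficient of $\phi$ is therefore $2^{-j/2}\gamma^{(j-1)}(0)/\sqrt{j!}$. By (H3) this is at most $2^{-j/2}$ in absolute value. Hence $\mathbb ES_{t,1}^2\le2^{-\ell}$.

Given the inputs, the outputs of both systems are independent Gaussians of variance one. Their means at time $t+1$ differ by at most $|S_{t,1}|$. Thus $\mathsf{KL}\le T2^{-\ell}/2$.

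The largest absolute entry of $A$ is invariant under permutations and (3). It is $0$ for one system and at least $1/d$ for the other. The estimator therefore distinguishes them with probability $3/4$, and Pinsker's inequality forces $\mathsf{KL}\ge1/2$. So $T\ge2^\ell$.

Finally, $\binom{m+\ell}\ell\le(e(1+\ell/m))^m$. If $m=o(\log d)$, this is $d^{o(1)}$ for $\ell=\lceil a\log d\rceil$ and every fixed $a$. ∎

**Proof of Proposition 2.** Take a unit vector $z$ with $c^\top A^jz=0$ for $0\le j\le d-2$, and let $A'=A+zz^\top/4$. By induction, $c^\top A'^j=c^\top A^j$ for $j<d$. For $j\ge d$,

$$\|c^\top(A'^j-A^j)B\|\le2\|c\|\sqrt d\,(3/4)^j.$$

Conditioning on the inputs gives $\mathsf{KL}\le\frac T2\sum_{j\ge d}4d\|c\|^2(9/16)^j$, which is within the stated bound. ∎

## E Proof of Proposition 1

**(a)** The off-diagonal absolute row sums of $G_k$ are at most $d\mu^k\le1/2$, so $G_k\succeq I/2$.

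For random rows, $\mathbb P(|\langle b_i,b_l\rangle|>\mu)\le2e^{-m\mu^2/2}$. With probability $1-1/d$ we may therefore take $\mu=\sqrt{6\log d/m}\le1/2$. Choose $k=\lceil\log(2d)/\log(1/\mu)\rceil+1$. Then $m/k\le6\mu^{-3}$, and

$$N\le\big(2e(1+m/k)\big)^k\le\mu^{-9k}\le(2d)^9\mu^{-18}\le(2dm)^9.$$

**(b)** Let $s=(2+\sigma_\eta)/(1-\rho)$. By induction and the triangle inequality, every $X_{t,i}$ and $S_{t,i}$ has sub-Gaussian norm at most $s$. That is, $\mathbb Ee^{S_{t,i}^2/s^2}\le2$, and likewise for $X_{t,i}$.

Restart the system from zero at time $t$ with the same later inputs and noise, and call its drive $S'$. Then $S'_{t+j,i}$ is independent of $S_{t,i}$. It differs from $S_{t+j,i}$ by at most $s\rho^j$ in sub-Gaussian norm.

Let $f(x)=e^{x^2/\tau^2}$, where $\tau=3s$. Then $|f(x)-f(x')|\le|x-x'|(|f'(x)|+|f'(x')|)$, and $\|f'(S)\|_4\le C/s$ for each of these drives $S$. Hence

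$$|\operatorname{Cov}(f(S_{t,i}),f(S_{t+j,i}))|\le C\rho^j.$$

The means $\mathbb Ef(S_{t,i})$ are at most $2$, while $2^k\ge4$. Chebyshev's inequality and a union bound over $i$ finish the proof.

**(c)** This follows from $|S_{t,i}|\le L^2$.

**(d)** The Gaussian operator-norm bound gives $\|A\|\le3/4$ with probability at least $1-e^{-d/32}$. Let $X^{(i)}$ be the trajectory with row $a_i$ set to zero, and put $Z_t=\langle a_i,X_t^{(i)}\rangle$. Given $X_t^{(i)}$, the variable $Z_t$ is a centred Gaussian of variance at most one. So $\mathbb Ee^{Z_t^2/4}\le\sqrt2$.

When $\|A\|\le3/4$, we have $\|X_{t+1}-X_{t+1}^{(i)}\|\le\frac34\|X_t-X_t^{(i)}\|+|Z_t|$. It follows that

$$|S_{t,i}|\le\sum_{j=0}^t(3/4)^j|Z_{t-j}|.$$

Jensen's inequality gives $\mathbb E[e^{S_{t,i}^2/64}\,1\{\|A\|\le3/4\}]\le\sqrt2$. Markov's inequality and a union bound over $i$ give the claim. ∎
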